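# Type Diversity and Exact Equilibrium in Interacting Principal–Agent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several principals design mechanisms for their own teams, each one's incentive constraints move with the others' choices, and an equilibrium need not exist. Roberson (2026) recovers existence by allowing agents an ex ante regret $\varepsilon>0$, and obtains an exact equilibrium for a contest among one-member teams. We give general conditions under which $\varepsilon$ can be set to zero.

Types and decisions lie in compact metric spaces, payoffs are continuous, and the prior has a continuous density relative to the product of its marginals. If agents take no hidden actions, an exact equilibrium exists under two conditions. First, against any rival mechanisms, distinct types rank some pair of lotteries in opposite ways. Second, teammates' types enter each agent's density-weighted payoff through finitely many functions. Teams may have any size, and transfers, single crossing and concavity are not needed. One consequence is exact existence in multi-member team contests with independent types, distinguishable private costs and a strictly profitable pooling output. When decision sets are infinite, both conditions can be dropped for a residual set of agent utilities.

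With hidden actions, exact existence can fail on an open set of games. There we establish relaxed equilibria without Roberson's baseline-dominance assumption, with regret bounded either on average or type by type.

## 1. Introduction

A firm writing contracts for its employees, or a team deciding how to split a prize, must anticipate its rivals. Their conduct determines what a promised reward is worth, and hence whether the team's own members will tell the truth. Myerson (1982) modelled this as a game in which each principal may choose only mechanisms that are incentive compatible against those of the other principals. He showed that the game may have no equilibrium. A feasible mechanism, and every mechanism near it, can become infeasible when the rivals move slightly.

The most general existence results we know for this problem are due to Roberson (2026). His main theorem allows compact type and decision spaces, and gives an equilibrium when each agent may be left with expected regret $\varepsilon>0$. It assumes continuous type densities, bounded away from zero within teams, and a baseline decision that agents obey whatever the rivals do. For $\varepsilon=0$ he treats a concave contest with one-dimensional types and one agent per team. He leaves larger teams open.

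We ask when the tolerance can be removed in the general model. Our main result, Theorem 2, concerns continuous games without hidden actions. It gives an exact equilibrium under two conditions:

- *Type diversity:* distinct types disagree about some pair of lotteries, whatever the rivals do.
- *Finite-rank interdependence:* teammates' types affect an agent through finitely many functions. This is automatic for one-member teams, independent private values, finite models, and polynomial models with correlated types and interdependent values.

The difficulty comes from infinite type spaces. Diversity makes incentives strict, but the margin vanishes between nearby types, so any change by the rivals can induce small misreports. In a team, one member's misreports change the others' incentives, and these effects can feed on each other. We cut the feedback in two steps. A serial choice procedure lets each member adjust its report while the distribution of reports stays exactly fixed. A small additional lottery then cancels the remaining effect on teammates.

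Two further results complete the picture. Theorem 3 shows that, with infinite decision sets and no hidden actions, exact equilibrium exists for generic continuous utilities without either condition. Theorem 1 strengthens Roberson's relaxed theorem in the full model with hidden actions. It removes the baseline decision and the lower bound on densities, and it allows regret to be bounded type by type.

Section 2 reviews related work, and Section 3 gives examples of nonexistence. Sections 4 and 5 set out the model and its topology. Sections 6 and 7 state the approximate and exact results, and Section 8 concludes. The three theorems are proved in Appendices A–C.

## 2. Related Literature

The paper draws on three lines of work. The first concerns existence of equilibrium mechanisms. The game among principals is a generalized game in the sense of Debreu (1952). We use Roberson's (2026) formulation, which represents mechanisms by distributions as in Milgrom and Weber (1985), Balder (1988), and Kadan, Reny and Swinkels (2017). Appendix A follows Roberson's treatment of null reports and deviation rules. The use of a positive tolerance goes back to Myerson (1982). Attar, Campioni and Piaser (2023) and Forges, Koessler and Salamanca (2024) study perfect Bayesian equilibrium, in which a deviating principal may face an unfavourable continuation. We keep Myerson's requirement of optimality against every incentive-compatible mechanism.

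The second is virtual implementation. Creating strict incentives by making an agent a dictator with small probability is the device of Abreu and Matsushima (1992). Our diversity condition is a version of the type diversity of Serrano and Vohra (2005), imposed at every profile of rival mechanisms.

The third is Bayesian algorithmic mechanism design. Hartline, Kleinberg and Malekian (2011) and Bei and Huang (2011) replace each report by a surrogate with the same distribution. Daskalakis and Weinberg (2012) and Cai, Oikonomou, Velegkas and Zhao (2021) use this idea to turn approximate incentive compatibility into exact incentive compatibility. These constructions assume independent private values and allocate surrogates using money. We allocate them by random serial dictatorship (see Abdulkadiroğlu and Sönmez, 1998), and add a correction for correlation and interdependence.

## 3. Myerson's Example and Two Variants

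In Myerson's example, each of two principals chooses among three decisions for an agent with two types. The types' expected utilities are $(1,z,0)$ and $(z,1,0)$, where $z\in[1,2]$ depends on the rival's mechanism. For $z>1$ the types disagree about the first two decisions, but at $z=1$ their preferences coincide. This failure of diversity is the only hypothesis of Theorem 2(a) that the example violates.

The next two examples show that nonexistence can be robust. Each has two one-member teams. Each argument remains valid if every payoff function is changed by less than $1/8$ in the supremum norm.

**Example 1 (two decisions, no hidden action).** Types $0$ and $1$ are equally likely and independent across teams. Principal $j$ chooses $d_j\in\{0,1\}$, and earns $d_j$ if its agent has type $1$ and $-2d_j$ otherwise. Type $0$ has utility $-d_j$. Type $1$ has utility $d_1(4d_2-1)$ in team 1 and $d_2(1-4d_1)$ in team 2.

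If type $1$ weakly prefers decision $1$, the principal's unique best response is to *separate*, matching the decision to the type. Otherwise both types strictly prefer $0$, so incentive compatibility forces a common lottery, and the unique best response is to *pool* at $0$. Any equilibrium therefore uses only these two mechanisms. Against either of them, principal 1 copies its rival and principal 2 does the opposite. Hence there is no equilibrium.

**Example 2 (a hidden action).** Each agent has one type and privately chooses $a_j\in\{0,1\}$. The principal also makes a decision, observed by its agent, in an arbitrary compact metric space. The agents' utilities are $a_1(2a_2-1)$ and $a_2(1-2a_1)$, and principal $j$ earns $a_j$. Let $p_j=\Pr(a_j=1)$.

If some decision of the principal makes action $1$ weakly optimal, every best response has $p_j>3/4$. Otherwise obedience forces $p_j=0$. In equilibrium, therefore, $p_1>3/4$ if and only if $p_2>3/4$, while $p_2>3/4$ if and only if $p_1=0$. This is impossible.

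## 4. Model

### 4.1 Primitives and timing

There are $N$ teams. Team $j$ has a principal and a finite nonempty set $I_j$ of agents, and $I$ is the disjoint union of these sets. Agent $i$ has a type in $T_i$ and takes an action in $A_i$. Principal $j$ makes a decision in $Z_j$. The team's decision space is
$$D_j=Z_j\times\prod_{i\in I_j}A_i .$$
Put $\mathbf T=\prod_iT_i$ and $\mathbf D=\prod_jD_j$. Types have joint law $H$ with marginals $H_i$. The agents' utilities $u_i$ and the principals' payoffs $\pi_j$ are functions on $\mathbf T\times\mathbf D$.

Each principal chooses a mechanism $m_j$, a stochastic kernel from its team's reports to $D_j$. Agents learn their types and report to their own principal. The mechanism draws $(z,a)$. Agent $i$ observes $z$ and its recommendation $a_i$, and then acts.

### 4.2 The principals' problems

Fix a mechanism profile $\mathbf m$. Let $V_j(\mathbf m)$ be principal $j$'s expected payoff under truthful and obedient play. Let $U_i(t,r,\alpha)$ be the expected utility of type $t$ of agent $i$ when it reports $r$ and follows the Borel rule $\alpha:Z_j\times A_i\to A_i$, while everyone else is truthful and obedient. Write $U_i(t,r)$ when $\alpha$ is obedience. The best deviation value and the regret are
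$$E_i(t)=\operatorname*{ess\,sup}_{r}\ \sup_\alpha U_i(t,r,\alpha),\qquad R_i(t)=E_i(t)-U_i(t,t).$$
As in Roberson (2026), the essential supremum is taken under $H_i$, because mechanisms are defined only up to null sets.

**Definition.** Let $\varepsilon\ge0$ and $p\in[1,\infty]$. Let $IC_j^{\varepsilon,p}(\mathbf m_{-j})$ be the set of mechanisms $m_j$ with $\|R_i\|_{L^p(H_i)}\le\varepsilon$ for all $i\in I_j$. A profile $\mathbf m$ is an *$(\varepsilon,p)$-equilibrium* if each $m_j$ maximizes $V_j(\cdot,\mathbf m_{-j})$ on $IC_j^{\varepsilon,p}(\mathbf m_{-j})$.

The case $p=1$ is Roberson's relaxed equilibrium. The case $p=\infty$ bounds the regret of almost every type. At $\varepsilon=0$ the choice of $p$ is irrelevant, and we write $IC_j$ and speak of an *exact equilibrium*. An exact equilibrium *with participation* is defined in the same way, with the added constraints $U_i(t,t)\ge0$ for almost every $t$.

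## 5. Assumptions and Strategy Spaces

**Assumption 1 (compactness).** The spaces $T_i$, $A_i$ and $Z_j$ are nonempty and compact metric.

We discard types outside the support of $H_i$. We write $|t-r|$ for the distance between types, scaled to be at most $1$.

**Assumption 2 (continuity).** The law $H$ has a continuous density $h$ with respect to $\lambda=\bigotimes_iH_i$. The functions $u_i$ and $\pi_j$ are continuous.

The density may vanish. Roberson's Assumptions 1–4 imply these two assumptions, and we do not use his Assumption 5 (baseline dominance).

Let $\lambda_j=\bigotimes_{i\in I_j}H_i$, and identify $m_j$ with the law $\lambda_j\otimes m_j$. Under Roberson's assumptions this gives the same strategy space as his. The set $M_j$ of these laws is convex and is compact under weak convergence. We metrize it by
$$\operatorname{dist}(m,m')=\sum_{q\ge1}2^{-q}\Big|\int f_q\,d(m-m')\Big|,$$
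where $(f_q)$ is dense in the unit ball of the continuous functions. Mixing in another mechanism with weight $\delta$ moves a mechanism by at most $2\delta$. The payoff $V_j(\mathbf m)=\int\pi_jh\,d(\bigotimes_km_k)$ is continuous, and it is affine in $m_j$.

Fix a team $j$, and let $\theta=\mathbf m_{-j}$. For $i\in I_j$, the symbols $t_{-i}$, $T_{-i}$ and $\lambda_{-i}$ refer to $i$'s *teammates* only. Integrating out the rivals' types and decisions gives the reduced utility
$$w_i^\theta(t_i,t_{-i},d)=\int u_i(\mathbf t,d,\mathbf d_{-j})\,h(\mathbf t)\ d\Big(\bigotimes_{k\ne j}m_k\Big),\qquad d\in D_j.$$
Since $u_ih$ is uniformly continuous, the map $\theta\mapsto w_i^\theta$ is continuous in the supremum norm. Given $t_i$, the other agents' types have conditional density $h(t_i,\cdot)$. Hence
$$U_i(t,r,\alpha)=\iint w_i^\theta\big(t,t_{-i},(z,\alpha(z,a_i),a_{-i})\big)\,m_j(dz,da\mid r,t_{-i})\,\lambda_{-i}(dt_{-i}).\tag{1}$$
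We may therefore treat a team as having independent types and utilities $w_i^\theta$.

## 6. Approximate Equilibrium

**Theorem 1 (approximate equilibrium).** *Let $\varepsilon>0$.*

*(a) Under Assumptions 1 and 2, an $(\varepsilon,p)$-equilibrium exists for every $p\in[1,\infty]$.*

*(b) For $p=1$, Assumption 2 can be weakened to the following: $H\ll\lambda$, and the functions $u_i,\pi_j$ are bounded, Borel, and continuous in decisions.*

Appendix A gives the proof. Roberson uses the baseline decision to obtain one mechanism that is incentive compatible against all rival profiles. Continuity of the feasible set is a local property, however, so a different mechanism may be used at each rival profile. An equilibrium of the agents' game without communication supplies one.

## 7. Exact Equilibrium

Example 2 shows that hidden actions can rule out exact equilibrium robustly. We now exclude them, as Myerson's example and Roberson's contest do.

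**Assumption 3 (no hidden actions).** Each $A_i$ is a singleton.

### 7.1 Diverse types

For a lottery $q$ on $D_j$, let
$$v_i^\theta(t,q)=\iint w_i^\theta(t,t_{-i},d)\,q(dd)\,\lambda_{-i}(dt_{-i}).$$
This is type $t$'s expected utility when its team uses $q$ regardless of the reports.

**Assumption 4 (type diversity).** For each $j$, $i\in I_j$ and $\theta$, there is an $H_i$-conull Borel set $T_i'$ with the following property. For any distinct $t,r\in T_i'$, some lotteries $q,q'$ satisfy
$$v_i^\theta(t,q)>v_i^\theta(t,q')\quad\text{and}\quad v_i^\theta(r,q)<v_i^\theta(r,q').$$

This holds if no type is completely indifferent and no two types have the same preferences over lotteries.

**Assumption 5 (finite-rank interdependence).** For each $j$ and $i\in I_j$, there is a finite-dimensional space $\mathcal G_i\subset C(T_{-i}\times D_j)$ with the following property. For all $\theta$ and $t$, the function $w_i^\theta(t,\cdot,\cdot)$ is the sum of a function of $d$ alone, a function of $t_{-i}$ alone, and an element of $\mathcal G_i$.

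Assumption 5 holds for a team in each of the following cases.

1. The team has one member. Types may be correlated across teams.
2. Types are independent, and no member's utility depends on teammates' types.
3. The team's type and decision sets are finite.
4. The team's types and decisions are Euclidean, and $u_i$ and $h$ are polynomials in $(t_{-i},d)$ with coefficients continuous in the other variables.

**Theorem 2 (exact equilibrium).** *Suppose Assumptions 1–5 hold.*

*(a) Each correspondence $IC_j$ is continuous, and an exact equilibrium exists. For each $p$, every limit point of $(\varepsilon,p)$-equilibria as $\varepsilon\downarrow0$ is an exact equilibrium.*

*(b) Suppose also that, for each $j$ and $\theta$, some mechanism in $IC_j(\theta)$ and some $c>0$ satisfy $U_i(t,t)\ge c$ for all $i\in I_j$ and almost all $t$. Then an exact equilibrium with participation exists.*

Appendix B gives the proof. Example 1 violates only Assumption 4, and Example 2 violates only Assumption 3. Neither assumption can therefore be dropped.

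### 7.2 Contests with several members per team

Let types be independent and lie in compact metric spaces. Principal $j$ assigns each member an output $y_i$ in a compact metric space $Y_i$, and a share $\gamma_i\ge0$, with $\sum_{i\in I_j}\gamma_i\le1$. The team wins $W_j(\mathbf y)\ge0$, and output costs member $i$ the amount $c_i(t_i,y_i)\ge0$. Both functions are continuous. Payoffs are
$$u_i=\gamma_iW_j(\mathbf y)-c_i(t_i,y_i),\qquad \pi_j=\Big(1-\sum_{i\in I_j}\gamma_i\Big)W_j(\mathbf y).$$

**Corollary.** *Suppose that:*

*(i) for each $i$ and all distinct $t,r\in T_i$, the function $c_i(t,\cdot)-c_i(r,\cdot)$ is not constant;*

*(ii) each team has an output vector $\mathbf y_j^0$ with $\min_{\mathbf y_{-j}}W_j(\mathbf y_j^0,\mathbf y_{-j})>\sum_{i\in I_j}\max_tc_i(t,y_i^0)$.*

*Then the contest has an exact equilibrium with participation, in stochastic output-and-share mechanisms.*

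*Proof.* Assumptions 1–3 are immediate, and Assumption 5 holds by case 2. By (ii), there are fixed shares under which the constant mechanism with outputs $\mathbf y_j^0$ gives every type a uniformly positive utility. This verifies the hypothesis of Theorem 2(b).

It remains to check diversity. Fix $\theta$ and types $t\neq r$ of member $i$. By (i), there are outputs $y,y'$ such that $\Delta(\cdot)=c_i(\cdot,y)-c_i(\cdot,y')$ differs at $t$ and $r$. Let $\overline W>0$ be the expected winnings at $\mathbf y_j^0$. Define a lottery $q$ as follows. With probability $\tau$, member $i$ produces $y$ unpaid. Otherwise the team produces $\mathbf y^0_j$ and $i$ receives share $\gamma$. Define $q'$ likewise with $y'$ and $\gamma'$. Then
$$v_i^\theta(\cdot,q)-v_i^\theta(\cdot,q')=(1-\tau)(\gamma-\gamma')\overline W-\tau\Delta(\cdot).$$
For small $\tau>0$, the shares can be chosen so that the first term equals $\tau(\Delta(t)+\Delta(r))/2$. The difference then has strictly opposite signs at $t$ and $r$. ∎

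Roberson's contest satisfies (i) and (ii). The corollary thus extends the existence statement of his Theorem 2 to teams of any size and to multidimensional types and outputs. It also dispenses with concavity, monotonicity and Lipschitz continuity of the contest technology. It does not assert his further conclusion that outputs can be taken deterministic and monotone.

### 7.3 Generic utilities

**Theorem 3 (generic exact equilibrium).** *Fix spaces and a prior as in Assumptions 1–3, and suppose every $D_j$ is infinite. There is a dense $G_\delta$ set of utility profiles $(u_i)$ in $C(\mathbf T\times\mathbf D)^I$, with the supremum norm, for which the conclusions of Theorem 2(a) hold for all continuous $(\pi_j)$.*

Appendix C gives the proof. The theorem allows interdependence of any rank, but it does not say whether a particular utility profile belongs to the generic set. Example 1 shows that it fails for finite decision sets, and Example 2 shows that it fails with hidden actions.

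## 8. Conclusion

In continuous games without hidden actions, the tolerance $\varepsilon$ is unnecessary when types are diverse and interdependence has finite rank. It is also generically unnecessary when decision sets are infinite. With hidden actions it cannot be removed in general, but it can be imposed type by type and requires no baseline decision.

We do not know whether Assumption 5 can be dropped from Theorem 2. Our proof uses it to cancel exactly the effect of one member's adjustment on the others.

## Appendix A. Approximate Equilibrium Existence

We use Berge's maximum theorem and the measurable maximum theorem (Aliprantis and Border, 2006, Theorems 17.31 and 18.19). We also use the Kakutani–Fan–Glicksberg theorem (Fan, 1952; Glicksberg, 1952). It states that a self-correspondence of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if it has a closed graph and nonempty convex values.

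**Lemma A.1 (generalized games).** *Suppose each $F_j:M_{-j}\rightrightarrows M_j$ has nonempty convex values, has a closed graph, and is lower hemicontinuous. Then there is a profile $\mathbf m$ in which each $m_j$ maximizes $V_j(\cdot,\mathbf m_{-j})$ on $F_j(\mathbf m_{-j})$.*

*Proof.* By Berge's theorem, the best responses have nonempty values and closed graphs. Their values are convex because $V_j$ is affine in $m_j$. Apply the fixed-point theorem to their product. ∎

Fix a team with $n$ members, and drop the index $j$ where no confusion can arise.

**Lemma A.2 (agents' best replies).** *Let $B_i$ be nonempty and compact metric, and let $\Sigma_i$ be the set of laws on $T_i\times B_i$ with first marginal $H_i$. Let $\Sigma_i'\subset\Sigma_i$ be nonempty, closed and convex, and put $\Sigma'=\prod_i\Sigma_i'$. Let $\Phi_i:T_i\times B_i\times\Sigma'\to\mathbb R$ be continuous. Call an element of $\Sigma_i$ a best reply to $\sigma$ if it is concentrated on pairs $(t,s)$ where $s$ maximizes $\Phi_i(t,\cdot\,;\sigma)$.*

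*If all best replies to all $\sigma\in\Sigma'$ lie in the sets $\Sigma_i'$, then some $\sigma\in\Sigma'$ consists of best replies to itself.*

*Proof.* A Borel selection of maximizers exists. The best replies are therefore exactly the maximizers of $\sigma_i'\mapsto\int\Phi_i(\cdot\,;\sigma)\,d\sigma_i'$ on the compact convex set $\Sigma_i$. Conclude as in Lemma A.1. ∎

For any profile $w=(w_i)$ of continuous reduced utilities, define regrets through (1), and put
$$\mathcal R_p(m,w)=\max_i\|R_i\|_{L^p(H_i)}.$$

**Lemma A.3 (regret).**

*(a) The function $E_i$ inherits the modulus of continuity of $w_i$ in $t$. For all $r$ outside one null set, $U_i(t,r)\le E_i(t)$ for every $t$. In particular, $R_i\ge0$ almost everywhere.*

*(b) $\mathcal R_p$ is convex and lower semicontinuous in $m$, and $2$-Lipschitz in $w$ for the supremum norm.*

*(c) For every $w$, some $m$ has $\mathcal R_p(m,w)=0$.*

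*Proof.* (a) Take a countable algebra generating the Borel sets of $Z\times A_i$. Let $\mathcal A$ be the countable family of simple rules on this algebra with values in a fixed countable dense subset of $A_i$. Under any finite measure, every Borel rule is a limit in measure of members of $\mathcal A$. Hence
$$G_i(t,r):=\sup_\alpha U_i(t,r,\alpha)=\sup_{\alpha\in\mathcal A}U_i(t,r,\alpha)$$
is Borel. By (1), all the functions $G_i(\cdot,r)$, and therefore $E_i$, have the modulus of $w_i$. For $r$ outside one null set, $G_i(t,r)\le E_i(t)$ on a countable dense set of $t$, and so for all $t$.

(b) The Lipschitz bound follows from (1). Since $\mathcal A$ is countable,
$$E_i(t)=\sup_{\alpha\in\mathcal A}\ \sup_\varphi\int\varphi(r)\,U_i(t,r,\alpha)\,H_i(dr),$$
where $\varphi$ ranges over continuous probability densities with respect to $H_i$.

The supremum is unchanged if $\mathcal A$ is replaced by the rules that randomize over finitely many actions with continuous probabilities. Indeed, such a rule is a mixture of Borel rules, so it earns at most $G_i(t,r)$. Conversely, the indicators of a finite Borel partition can be approximated in $L^1$ of any finite measure by a continuous partition of unity.

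For a rule of this kind, the integral is continuous and affine in $m$. Thus $E_i(t)$ is convex and lower semicontinuous in $m$. For continuous $\psi\ge0$, Fatou's lemma gives the same properties for
$$\int\psi R_i\,dH_i=\int\psi E_i\,dH_i-\int\psi(t_i)\,w_i\,dm .$$
Since $R_i\ge0$, its $L^p$ norm is the supremum of these integrals over continuous $\psi\ge0$ of conjugate norm at most $1$.

(c) Fix $z_0\in Z$. Apply Lemma A.2 with $B_i=A_i$, $\Sigma_i'=\Sigma_i$ and
$$\Phi_i(t,a_i;\sigma)=\int w_i\big(t,t_{-i},(z_0,a_i,a_{-i})\big)\,d\sigma_{-i},$$
where $\sigma_{-i}$ is the product of the teammates' laws. Let the mechanism choose $z_0$ and independently recommend $a_i\sim\sigma_i(\cdot\mid r_i)$. In (1), the teammates' types and actions are then independent of $i$'s report and recommendation. No deviation earns more than $\max_{a_i}\Phi_i(t,a_i;\sigma)$, and truthful obedience earns this amount for almost every $t$. ∎

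**Proof of Theorem 1.** (a) By Lemma A.3 and the continuity of $\theta\mapsto w^\theta$, the correspondence $IC^{\varepsilon,p}$ has nonempty convex values and a closed graph.

To prove lower hemicontinuity, let $m\in IC^{\varepsilon,p}(\theta)$ and $\theta^k\to\theta$. Choose $m^0$ with $\mathcal R_p(m^0,w^\theta)\le\varepsilon/2$. Put $\eta_k=2\|w^{\theta^k}-w^\theta\|$ and $\delta_k=2\eta_k/\varepsilon$. For large $k$, the mechanism $m^k=(1-\delta_k)m+\delta_km^0$ satisfies
$$\mathcal R_p(m^k,w^{\theta^k})\le(1-\delta_k)\varepsilon+\delta_k\varepsilon/2+\eta_k=\varepsilon .$$
Since $m^k\to m$, the correspondence is lower hemicontinuous, and Lemma A.1 applies.

(b) Use the norm $\|f\|_1=\int\max_d|f(\cdot,d)|\,d\lambda$ and its analogue for a single team. The functions $u_ih$ and $\pi_jh$ are limits of continuous functions in this norm, because continuous maps are dense in $L^1(\lambda;C(\mathbf D))$. The resulting approximations of $V_j$ and $w^\theta$ are uniform in the mechanisms. Hence $V_j$ is continuous, and $\theta\mapsto w^\theta$ is continuous for $\|\cdot\|_1$.

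The function $G_i$ is still Borel, so $E_i$ is measurable by Fubini's theorem. By (1), $\mathcal R_1$ is $2$-Lipschitz in $w$ for $\|\cdot\|_1$, uniformly in $m$. Thus $\mathcal R_1(\cdot,w^\theta)$ is a uniform limit of convex, lower semicontinuous functions that each have a zero. It is therefore convex and lower semicontinuous, and it is at most $\varepsilon/2$ somewhere. The proof of (a) now applies with the new norm. ∎

## Appendix B. Proof of the Exact Equilibrium Theorem

### Step 0: reduction and normalization

By Lemma A.3, each $IC_j$ has nonempty convex values and a closed graph. Suppose each is also lower hemicontinuous. Then Lemma A.1 gives an exact equilibrium.

The statement about limits follows as well. Let $\mathbf m^k\to\mathbf m$ be $(\varepsilon_k,p)$-equilibria with $\varepsilon_k\to0$. Lemma A.3(b) gives $m_j\in IC_j(\mathbf m_{-j})$. Any $m'\in IC_j(\mathbf m_{-j})$ is a limit of mechanisms in $IC_j(\mathbf m^k_{-j})$, and these are feasible in the relaxed games. Hence $V_j(m',\mathbf m_{-j})\le V_j(\mathbf m)$.

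For part (a), it therefore suffices to fix a team, a sequence $\theta^k\to\theta$ and a mechanism $m\in IC(\theta)$, and to prove
$$\operatorname{dist}\big(m,IC(\theta^k)\big)\to0.\tag{2}$$
We may assume that $D$ has at least two points. Write $w_i,v_i$ for the reduced utilities at $\theta$, and $w_i^k,v_i^k$ for those at $\theta^k$.

Fix $d^*\in D$, and subtract from each reduced utility its value at $d^*$. This changes no incentive comparison and preserves Assumption 4. In Steps 1–5, every reduced utility thus vanishes at $d^*$.

Apply the same subtraction to the elements of $\mathcal G_i$, and then subtract their $\lambda_{-i}$-means. Let the column vector $g_i$ list a basis of the resulting space. Assumption 5 gives coefficient vectors $b_i^k(t)$ such that
$$w_i^k(t,t_{-i},d)=v_i^k(t,d)+b_i^k(t)^{\top}g_i(t_{-i},d),\qquad \int g_i(\cdot,d)\,d\lambda_{-i}=0.\tag{3}$$
If the basis is empty, all terms involving $g_i$ are read as zero.

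The components of $g_i$ vanish at $d^*$. We can therefore choose a nonempty finite set $D_0\subset D\setminus\{d^*\}$ such that, for every $i$, they remain linearly independent on $T_{-i}\times D_0$. Write $\operatorname{av}_d$ for the average over $D_0$. Since $g_i$ is continuous and $\lambda_{-i}$ has full support, the matrix
$$\Gamma_i=\int\operatorname{av}_d\,g_i(t_{-i},d)\,g_i(t_{-i},d)^{\top}\,\lambda_{-i}(dt_{-i})$$
is positive definite.

### Step 1: strict incentives

Let $(q_l,q_l')_{l\ge1}$ be dense in the set of pairs of lotteries on $D$. Define a lottery $Q_i(r)$ as follows: with probability $2^{-l}$, use whichever of $q_l,q_l'$ has the higher value of $v_i(r,\cdot)$, and use $q_l$ in a tie. The map $Q_i$ is Borel.

A strict preference reversal survives small changes in the two lotteries, so it occurs at one of the listed pairs. Assumption 4 therefore gives
$$v_i(t,Q_i(t))>v_i(t,Q_i(r))\qquad\text{for distinct }t,r\in T_i'.\tag{4}$$

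Consider the mechanism that selects a member $i$ uniformly and uses $Q_i(r_i)$. Mixing it into $m$ with any positive weight yields, by Lemma A.3(a), a mechanism satisfying
$$U_i(t,t)>U_i(t,r)\quad\text{for all distinct $t,r$ in a conull Borel set, and every } i.\tag{5}$$
The set of mechanisms satisfying (2) is closed. We may thus assume that $m$ itself satisfies (5), and we fix a kernel version of it.

### Step 2: serial choice of surrogates

Let $U_i^k(t,r)$ be the payoff from report $r$ under $m$ when utility is $w_i^k$ and teammates are truthful.

**Lemma B.1.** *For each $i$ there are kernels $S_i^k$ from $T_i$ to $T_i$ such that, with $\mu_i^k(dt,dr)=H_i(dt)\,S_i^k(dr\mid t)$:*

*(i) both marginals of $\mu_i^k$ equal $H_i$;*

*(ii) for every $t$, the function $t'\mapsto\int U_i^k(t,r)\,S_i^k(dr\mid t')$ is maximized at $t'=t$;*

*(iii) $\int|t-r|\,d\mu_i^k\to0$.*

*Proof.* Draw types $t_1,t_2,\dots$ and surrogates $r_1,r_2,\dots$, all independently from $H_i$. At stage $k$, positions $l=1,\dots,k$ choose in order from $r_1,\dots,r_k$, without replacement. Position $l$ takes a remaining surrogate $\hat r_l$ that maximizes $U_i^k(t_l,\cdot)$, with ties broken by index. Let $S_i^k(\cdot\mid t)$ be the law of the choice made at a uniformly random position when the type there is replaced by $t$. Then
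$$\mu_i^k=\mathbb E\Big[\frac1k\sum_{l\le k}\delta_{(t_l,\hat r_l)}\Big].$$
Every surrogate is taken exactly once, which gives (i). The surrogates available at a position do not depend on the type placed there, which gives (ii).

For (iii), let $Y$ be the compact metric space of laws on $T_{-i}\times D$. Define
$$y(r)=\lambda_{-i}\otimes m(\cdot\mid r,\cdot)\in Y,\qquad P(t,y)=\int w_i(t,\cdot)\,dy .$$
Then $y(\cdot)$ is Borel, $P$ is continuous, and $U_i(t,r)=P(t,y(r))$. Moreover, $U_i^k\to U_i$ uniformly. Let $\widehat H$ be the law of $(r,y(r))$ under $H_i$. The set $\{(r,y):P(r,y)=E_i(r)\}$ is closed, and it has full $\widehat H$-measure because $m$ is incentive compatible. Hence
$$P(r,y)=E_i(r)\qquad\text{for all }(r,y)\in\operatorname{supp}\widehat H.\tag{6}$$

Consider the empirical measures
$$\nu^k=\frac1k\sum_{l\le k}\delta_{(l/k,\ t_l,\ \hat r_l,\ y(\hat r_l))},$$
and call the coordinates $(x,t,r,y)$. By the strong law of large numbers, almost surely the $(x,t)$-marginals converge to $\mathrm{Leb}\otimes H_i$ and the $(r,y)$-marginals converge to $\widehat H$. Fix such a realization, and let $\nu$ be any limit point of $(\nu^k)$. We show that $r=t$ holds $\nu$-almost everywhere. Then $\int|t-r|\,d\nu^k\to0$ almost surely, and (iii) follows by bounded convergence.

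A surrogate taken at a later position was available at every earlier one. Also, each point of $\operatorname{supp}\nu$ is a limit of atoms of $\nu^k$ along the convergent subsequence. Consequently,
$$P(t,y)\ge P(t,y')\quad\text{whenever }(x,t,r,y),\ (x',t',r',y')\in\operatorname{supp}\nu\text{ and }x<x'.\tag{7}$$

Fix $\xi\in(0,1)$. Let $F$ be the compact set of $r$-coordinates of those points of $\operatorname{supp}\nu$ that have $x\ge\xi$. Take $(x,t,r,y)\in\operatorname{supp}\nu$ with $x<\xi$ and $t\in F$. The support then contains a point $(x',t',t,y')$ with $x'\ge\xi$, and $(t,y')\in\operatorname{supp}\widehat H$. By (7) and (6),
$$P(t,y)\ge P(t,y')=E_i(t).$$
For $\nu$-almost every point we have $y=y(r)$ and $E_i(t)=U_i(t,t)$, and both $t$ and $r$ lie in the conull set of (5). Thus $r=t$ almost everywhere on $\{x<\xi,\ t\in F\}$.

By the definition of $F$, the event $\{x\ge\xi,\ r\notin F\}$ is $\nu$-null. Therefore
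$$H_i(F^c)=\nu(x<\xi,\ r\notin F)\le\nu(x<\xi,\ t\notin F)=\xi\,H_i(F^c).$$
So $H_i(F^c)=0$, and $r=t$ almost everywhere on $\{x<\xi\}$. Let $\xi\uparrow1$. ∎

### Step 3: the effect on teammates

Let $\widetilde m^k$ be the mechanism that replaces each report independently by a surrogate drawn from $S_i^k$ and then runs $m$. For any continuous $f$, properties (i) and (iii) give
$$\Big|\int f\,d\widetilde m^k-\int f\,dm\Big|\le\int\max_d|f(t,d)-f(r,d)|\ d\Big(\bigotimes_i\mu_i^k\Big)\to0,$$
where $t$ and $r$ here denote team profiles. Hence $\widetilde m^k\to m$.

Suppose type $t$ of member $i$ holds the surrogate $r$, and its teammates report truthfully to $\widetilde m^k$. By (3) and property (i), its payoff is
$$U_i^k(t,r)-b_i^k(t)^{\top}e_i^k(r),\tag{8}$$
where
$$e_i^k(r)=\iint\big[g_i(r_{-i},d)-g_i(t_{-i},d)\big]\,m(dd\mid r,r_{-i})\,\mu_{-i}^k(dt_{-i},dr_{-i}).$$
By (iii) and the uniform continuity of $g_i$, we have $\sup_r|e_i^k(r)|\to0$.

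With independent private values the error term is absent, and $\widetilde m^k$ already proves (2). In general it must be cancelled.

### Step 4: the correcting lottery

The correction needs information about teammates' types. We obtain it from a second message $s_i$.

Let $\kappa\in(0,1)$. By Lusin's theorem, there are compact sets $K_i\subset T_i'$ with $H_i(K_i)\ge1-\kappa$ on which $Q_i$ is continuous. Let $\Sigma_i'$ be the set of laws $\sigma_i$ on $T_i\times K_i$ that have first marginal $H_i$ and satisfy $\int|t-s|\,d\sigma_i\le2\kappa$. This set is nonempty, compact and convex. For $\sigma\in\Sigma'$, put
$$\Gamma_i(\sigma)=\int\operatorname{av}_d\,g_i(t_{-i},d)\,g_i(s_{-i},d)^{\top}\,d\sigma_{-i},\qquad \bar g_i(d;\sigma)=\int g_i(s_{-i},d)\,d\sigma_{-i}.$$
As $\kappa\to0$, $\Gamma_i(\sigma)\to\Gamma_i$ uniformly on $\Sigma'$. Fix $\kappa$ so small that every $\Gamma_i(\sigma)$ is invertible. The inverses are then continuous and bounded on $\Sigma'$.

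Fix $\delta\in(0,1/2)$, and define
$$\chi_i^k(r,s_{-i},d;\sigma)=\frac{n(1-2\delta)}{\delta}\,\big[g_i(s_{-i},d)-\bar g_i(d;\sigma)\big]^{\top}\Gamma_i(\sigma)^{-1}e_i^k(r).$$
These functions tend to zero uniformly in all arguments. Take $k$ large enough that $|\chi_i^k|\le1/2$. Let $C_i^k(r,s_{-i};\sigma)$ be the lottery that gives each $d\in D_0$ probability $(\tfrac12+\chi_i^k)/|D_0|$, and gives the remaining probability to $d^*$.

The function $\chi_i^k$ has zero mean under $\sigma_{-i}$ for each $d$, so the term $v_i^k$ in (3) contributes nothing to the next integral. The term $\bar g_i$ contributes nothing when paired with $g_i(t_{-i},d)$, which has zero mean. By the definition of $\Gamma_i(\sigma)$,
$$\frac\delta n\int\operatorname{av}_d\,\chi_i^k(r,s_{-i},d;\sigma)\,w_i^k(t,t_{-i},d)\,d\sigma_{-i}=(1-2\delta)\,b_i^k(t)^{\top}e_i^k(r).\tag{9}$$

### Step 5: an exactly incentive-compatible mechanism

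For $\sigma\in\Sigma'$, define a direct mechanism $m^{k,\sigma}$. Given reports $(t_i')$, it draws $r_i\sim S_i^k(\cdot\mid t_i')$ and $s_i\sim\sigma_i(\cdot\mid t_i')$, all independently. It then uses

- $m(\cdot\mid r_1,\dots,r_n)$ with probability $1-2\delta$;
- $Q_i(s_i)$ with probability $\delta/n$, for each $i$;
- $C_i^k(r_i,s_{-i};\sigma)$ with probability $\delta/n$, for each $i$.

Suppose the teammates of $i$ are truthful. By (8) and (9), the payoff of type $t$ from the draws $(r_i,s_i)=(r,s)$ is
$$(1-2\delta)\,U_i^k(t,r)+\frac\delta n\,\Phi_i^k(t,s;\sigma)+\text{a term independent of }(r,s),\tag{10}$$
where
$$\Phi_i^k(t,s;\sigma)=v_i^k(t,Q_i(s))+\sum_{l\ne i}\mathbb E\big[\operatorname{av}_d\,\chi_l^k(r_l,s_{-l},d;\sigma)\,w_i^k(t,t_{-i},d)\big].$$
In the $l$-th expectation, $s_i=s$, the pair $(t_l,r_l)$ has law $\mu_l^k$, and the other pairs $(t_{l'},s_{l'})$ independently have laws $\sigma_{l'}$.

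The only possibly discontinuous factor is $e_l^k(r_l)$, which is bounded and is integrated against a law that does not depend on $\sigma$. Thus $\Phi_i^k$ is continuous on $T_i\times K_i\times\Sigma'$. As $k\to\infty$, it converges uniformly to $v_i(t,Q_i(s))$.

By (4) and compactness, there is $\eta>0$ such that
$$v_i(t,Q_i(t))-v_i(t,Q_i(s))\ge\eta\qquad\text{for }t,s\in K_i\text{ with }|t-s|\ge\kappa .$$
So, for large $k$ and all $t\in K_i$ and $\sigma\in\Sigma'$, every maximizer of $\Phi_i^k(t,\cdot\,;\sigma)$ lies within $\kappa$ of $t$. Since $H_i(K_i)\ge1-\kappa$, every best reply belongs to $\Sigma_i'$. Lemma A.2 gives a profile $\sigma^k\in\Sigma'$ of best replies to itself.

Under $m^{k,\sigma^k}$, truthful reporting maximizes the expectation of the first term of (10) by Lemma B.1(ii). For almost every type it also maximizes the expectation of the second term, by the choice of $\sigma^k$. Hence $m^{k,\sigma^k}\in IC(\theta^k)$.

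This mechanism is within $4\delta$ of $\widetilde m^k$, and $\widetilde m^k\to m$. Since $\delta$ was arbitrary, (2) follows. This proves Theorem 2(a).

### Step 6: participation

Return to the original utilities. Participation requires $\int\psi(t_i)\,w_i^\theta\,dm\ge0$ for all continuous $\psi\ge0$. The feasible correspondence therefore still has convex values and a closed graph. Its values are nonempty by hypothesis.

Let $m$ be feasible at $\theta$, and let $\theta^k\to\theta$. Mix $m$ with the mechanism in the hypothesis of (b), giving the latter weight $\delta>0$, and call the result $m^\delta$. Its values $E_i$ are at least $\delta c$ almost everywhere, and hence everywhere by continuity. By (2), there are $m^k\in IC(\theta^k)$ with $m^k\to m^\delta$.

The values $E_i^k$ of these mechanisms are uniformly bounded and, by Lemma A.3(a), equicontinuous. For every continuous $\psi$,
$$\int\psi E_i^k\,dH_i=\int\psi\, w_i^{\theta^k}dm^k\ \longrightarrow\ \int\psi\, w_i^\theta\,dm^\delta=\int\psi E_i\,dH_i .$$
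The Arzelà–Ascoli theorem and the full support of $H_i$ imply that $E_i^k\to E_i$ uniformly. Thus $m^k$ satisfies participation for large $k$. Letting $\delta\downarrow0$ gives lower hemicontinuity, and Lemma A.1 proves Theorem 2(b). ∎

## Appendix C. Proof of the Generic Existence Theorem

Fix a team $j$ with $n$ members, and fix $\delta\in(0,1)$. Let $O_{j,\delta}$ be the set of utility profiles $u$ for which some $\rho>0$ has the following property:

> If $\|u'-u\|<\rho$, $\theta$ is any rival profile, and $m$ has $\mathcal R_\infty\le\rho$ at $(u',\theta)$, then some mechanism within $3\delta$ of $m$ is exactly incentive compatible at $(u',\theta)$.

This set is open. If $u\in O_{j,1/l}$ for all $j$ and all $l\ge2$, then Lemma A.3(b) gives (2), and the first two paragraphs of Step 0 give the conclusions of Theorem 2(a). By Baire's theorem, it remains to show that $O_{j,\delta}$ is dense. Fix $u$ and $\eta>0$, and let $\rho\in(0,\min\{1,\eta/8\})$.

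### Step 1: the perturbation

For each $i\in I_j$, choose finitely many disjoint compact cells $K_{il}\subset T_i$. Each should have positive measure and diameter at most $\rho$, and their total measure should be at least $1-\rho$.

Since $D_j$ is infinite and compact, it has an accumulation point. Near it, choose distinct decisions $d^l$, one for each cell index $l$. Take them so close together that switching among them changes each $u_i$ by at most $\eta/2$.

Choose continuous functions $\zeta_l:D_j\to[0,1]$ with disjoint supports and $\zeta_l(d^l)=1$. Choose continuous functions $\varphi_{il}:T_i\to[0,1]$ equal to $1$ on $K_{il}$ and to $0$ on the other cells. Set
$$\tilde u_i=u_i+\eta\sum_l\varphi_{il}(t_i)\,\zeta_l(d_j)\qquad(i\in I_j),$$
and leave the other teams' utilities unchanged. Then $\|\tilde u-u\|\le\eta$. We show that $\tilde u\in O_{j,\delta}$ when $\rho$ is small.

Let $\|u'-\tilde u\|<\rho$, fix $\theta$, and let $w_i,v_i$ be the corresponding reduced utilities. Let $m$ have $\mathcal R_\infty\le\rho$. Write $o(1)$ for quantities that vanish with $\rho$, uniformly in $u'$, $\theta$, $m$ and the choices above.

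On $K_{il}$ we have $\tilde u_ih=(u_i+\eta\zeta_l)h$. The uniform continuity of $u_ih$ and $h$ therefore gives
$$|w_i(t,t_{-i},d)-w_i(r,r_{-i},d)|=o(1)\tag{11}$$
whenever $t$ and $r$ share a cell and $t_{-i},r_{-i}$ are coordinatewise within $\rho$. Since $h(t_i,\cdot)$ integrates to one, we also have
$$v_i(t,d^l)-v_i(t,d^{l'})\ge\eta/2-2\rho\ge\eta/4\qquad(t\in K_{il},\ l'\ne l).\tag{12}$$

### Step 2: announcing cells

Consider the following indirect mechanism. Each member announces a cell index $l_i$. With probability $1-\delta$, the mechanism independently draws $r_i\sim H_i(\cdot\mid K_{il_i})$ and runs $m$ on these surrogates. We call this the main branch. With probability $\delta/n$ for each $i$, it chooses $d^{l_i}$.

Let $\Sigma_i'$ be the set of distributional strategies in which almost all types in each $K_{il}$ announce $l$. Types outside the cells are unrestricted. This set is nonempty and convex. It is closed because it is defined by the inequalities $\sigma_i(K_{il}\times\{l\})\ge H_i(K_{il})$ on closed sets.

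Under any such strategy, the joint law of $(t_i,r_i)$ dominates
$$\sum_lH_i(K_{il})\ H_i(\cdot\mid K_{il})\otimes H_i(\cdot\mid K_{il}).\tag{13}$$
This measure has mass at least $1-\rho$, its marginals are dominated by $H_i$, and it is carried by pairs at distance at most $\rho$.

Suppose the teammates of $i$ use such strategies. By (11) and (13), a type $t\in K_{il}$ that announces $l'$ receives, on the main branch,
$$\int U_i(t,r)\,H_i(dr\mid K_{il'})+o(1)\ \le\ E_i(t)+o(1).$$
For almost every $r\in K_{il}$, equation (11) and the regret bound give
$$U_i(t,r)\ge U_i(r,r)-o(1)\ge E_i(r)-\rho-o(1)\ge E_i(t)-o(1).$$
Announcing a wrong cell therefore gains at most $o(1)$ on the main branch. By (12), it loses at least $\delta\eta/(4n)$ on the remaining branches. For small $\rho$, every best reply lies in $\Sigma_i'$.

### Step 3: the direct mechanism

There are finitely many announcements, so interim payoffs are continuous in the agent's type and the teammates' strategies. Lemma A.2 gives an equilibrium of the announcement game in $\Sigma'$. The direct mechanism that plays this equilibrium on the agents' behalf is exactly incentive compatible at $(u',\theta)$.

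By (13) and the uniform continuity of each test function $f_q$, its main branch is within $o(1)$ of $m$. The whole mechanism is thus within $2\delta+o(1)$ of $m$, which is at most $3\delta$ for small $\rho$. Hence $\tilde u\in O_{j,\delta}$. ∎

## References

Abdulkadiroğlu, A., and T. Sönmez (1998). Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica* 66, 689–701.

Abreu, D., and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60, 993–1008.

Aliprantis, C. D., and K. C. Border (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

Attar, A., E. Campioni, and G. Piaser (2023). Equilibrium (non-)existence in games with competing principals. *Economics Letters* 222, 110932.

Balder, E. J. (1988). Generalized equilibrium results for games with incomplete information. *Mathematics of Operations Research* 13, 265–276.

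Bei, X., and Z. Huang (2011). Bayesian incentive compatibility via fractional assignments. *Proceedings of SODA*.

Cai, Y., A. Oikonomou, G. Velegkas, and M. Zhao (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *Proceedings of SODA*. arXiv:1911.10172.

Daskalakis, C., and S. M. Weinberg (2012). Symmetries and optimal multi-dimensional mechanism design. *Proceedings of EC*. Preprint version: arXiv:1112.4006.

Debreu, G. (1952). A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38, 886–893.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences* 38, 121–126.

Forges, F., F. Koessler, and A. Salamanca (2024). Interacting mechanisms: A perspective on generalized principal–agent problems. *Journal of Mathematical Economics* 114, 103023.

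Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Hartline, J. D., R. Kleinberg, and A. Malekian (2011). Bayesian incentive compatibility via matchings. *Proceedings of SODA*.

Kadan, O., P. J. Reny, and J. M. Swinkels (2017). Existence of optimal mechanisms in principal-agent problems. *Econometrica* 85, 769–823.

Milgrom, P. R., and R. J. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 619–632.

Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics* 10, 67–81.

Roberson, B. (2026). Interacting principal-agent games. arXiv:2602.20281, version of November 2026.

Serrano, R., and R. Vohra (2005). A characterization of virtual Bayesian implementation. *Games and Economic Behavior* 50, 312–331.
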